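# OPTIMAL SMALL-LOSS BEST-OF-BOTH-WORLDS GUARANTEES FOR DELAYED MULTI-ARMED BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $K$-armed bandits with arbitrarily delayed feedback and give a best-of-both-worlds algorithm whose only input is $K$. In the stochastic setting its regret is $O\big(\sum_{i\ne i^\star}\frac{\mu(i)\log T}{\Delta(i)}+\sigma_{\max}\bar\Delta\big)$. Here $\mu(i)$ and $\Delta(i)$ are the mean loss and the gap of arm $i$, $\bar\Delta$ is the average gap, and $\sigma_{\max}$ is the largest number of pending observations. In the adversarial setting its regret is $O(K+\sqrt{KL^\star}+\Gamma(L^\star))$, where $L^\star$ is the loss of the best arm and $\Gamma(L^\star)$ is an explicit function of the longest delays. We prove a matching adversarial lower bound for every loss level and every nonincreasing delay sequence. For a constant delay $d$, the minimax rate is $\sqrt{(K+d\log K)L^\star}+K+d\log K$. These guarantees imply the previous best-of-both-worlds bounds for delayed bandits, and they improve the leading terms in both settings when losses are small.

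## 1 INTRODUCTION

In many sequential decision problems, the outcome of an action becomes known only after further actions have been taken. For multi-armed bandits, the cost of this delay depends on how the losses are generated. With i.i.d. losses it is governed by the number of pending observations (Joulani et al., 2013; Lancewicki et al., 2021). With adversarial losses it grows with the total delay (Cesa-Bianchi et al., 2019; Thune et al., 2019; Zimmert & Seldin, 2020).

Best-of-both-worlds (BOBW) algorithms serve both cases without being told which one holds. Under delay, however, their adversarial guarantees grow with the horizon even if some arm never incurs a loss. We replace the horizon by the loss of the best arm, at the optimal rate, and sharpen the stochastic guarantee at the same time.

The setting is as follows. In round $t=1,\dots,T$ the learner plays $I_t\in[K]$ and incurs $\ell_t(I_t)\in[0,1]$. It observes $(t,\ell_t(I_t))$ at the end of round $t+d_t$. The delays are arbitrary nonnegative integers, fixed in advance and unknown. The regret is
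$$\mathcal R_T=\max_{j\in[K]}\mathbb E\Big[\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(j)\big)\Big].$$
In the adversarial setting the losses are fixed in advance, and $L^\star=\min_j\sum_t\ell_t(j)$. In the stochastic setting the loss vectors are i.i.d. with mean $\mu$ and a unique best arm $i^\star$. We write $\mu^\star=\mu(i^\star)$, $\Delta(i)=\mu(i)-\mu^\star$ and $\bar\Delta=\frac1K\sum_i\Delta(i)$. We assume $T\ge K\ge2$, since for $T<K$ the regret is at most $\min\{K,\sqrt{KT}\}$.

To state our delay term, sort the delays as $d_{(1)}\ge\dots\ge d_{(T)}$ and put $d_{(j)}=0$ for $j>T$. Let $h$ be the largest $j$ with $d_{(j)}\log K\ge j$, or $0$ if there is none. Define
$$\Gamma(L)=h+\sqrt{\mathcal D(L)\log K},\qquad \mathcal D(L)=\sum_{j=h+1}^{h+L}d_{(j)},\tag{1}$$
with $\mathcal D$ interpolated linearly between integers. Thus the $h$ longest delays cost one unit each, the next $L$ enter under the square root, and the others do not appear.

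Our main contribution is an algorithm with the guarantees in the last row of Table 1, together with a matching adversarial lower bound.

**Table 1:** BOBW regret under delay, up to constants. Here $D=\sum_td_t$ and $\Gamma_{\rm skip}=\min_{\mathcal S\subseteq[T]}\{|\mathcal S|+(\log K\sum_{t\notin\mathcal S}d_t)^{1/2}\}$, while $S^\star$ counts the rounds skipped by the algorithm. We always have $\Gamma(L)=O(\Gamma_{\rm skip})$ and $\Gamma_{\rm skip}\le\sqrt{D\log K}$.

| Paper | Stochastic regret | Adversarial regret | Needs |
|---|---|---|---|
| Masoudian et al. (2024) | $\sum_{i\ne i^\star}\big(\frac{\log T}{\Delta(i)}+\frac{\sigma_{\max}}{\Delta(i)\log K}\big)+K\sigma_{\max}+S^\star$ | $\sqrt{KT}+\Gamma_{\rm skip}+K\sigma_{\max}+S^\star$ | – |
| Schlisselberg et al. (2025) | $\sum_{i\ne i^\star}\frac{\log T}{\Delta(i)}+\sigma_{\max}\bar\Delta$ | $\sqrt{KT\log T}+\Gamma_{\rm skip}$ | $T$ |
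| Anonymous (2026) | $\sum_{i\ne i^\star}\frac{\log T}{\Delta(i)}+d_{\max}\sqrt K$ | $\sqrt{KT}+\sqrt{D\log K}+d_{\max}\sqrt K$ | $d_{\max}$ |
| This work | $\sum_{i\ne i^\star}\frac{\mu(i)\log T}{\Delta(i)}+\sigma_{\max}\bar\Delta$ | $K+\sqrt{KL^\star}+\Gamma(L^\star)$ | – |

Three works are closest to ours. Anonymous (2026) tunes Follow-the-Regularized-Leader (FTRL) by the observed drift, and asks whether the $d_{\max}\sqrt K$ term and the knowledge of $d_{\max}$ can be removed. Our result removes both. Schlisselberg et al. (2025) obtain the optimal stochastic delay term, but lose a factor $\sqrt{\log T}$ in the adversarial setting. Neither guarantee adapts to small losses. For immediate feedback, Zhang (2026) recently combined the minimax small-loss rate with logarithmic stochastic regret. We claim no novelty for that combination when all delays are zero.

Small-loss bounds under delay are known for the adversarial setting (György & Joulani, 2021; Van der Hoeven & Cesa-Bianchi, 2022; see also Qiu et al., 2026). Given a bound on $\sigma_{\max}$, Van der Hoeven & Cesa-Bianchi obtain the constant-delay rate up to logarithmic factors in $T$. We remove these factors. For irregular delays, their bound weights each loss of the best arm by the current number of pending observations, and it is not comparable with $\Gamma(L^\star)$ in general.

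The main difficulty is that regularization strong enough to keep the iterates stable across a delay also slows down learning on stochastic losses. We therefore alternate between an elimination procedure and mirror descent, and charge both to one doubling budget. Eliminated arms must still be sampled, at rates computed from stale data, while the backlog may keep growing. An occupation-time bound (Lemma 8) shows that this sampling stays within the optimal stochastic rate.

Section 2 presents the algorithm and the results. Section 3 proves the upper bounds, Section 4 proves the lower bound, and Section 5 concludes.

**Further Related Work.** Small-loss bandit bounds go back to Allenberg et al. (2006), from whom we take the clipping of small probabilities. Gerchinovitz & Lattimore (2016) proved the $\sqrt{KL^\star}$ lower bound. Pogodin & Lattimore (2019) add a log-barrier to the Tsallis entropy, whereas we use it only as a potential in the analysis. Our regularizer is that of Zimmert & Seldin (2020), and the estimator fed to it follows Jin et al. (2022).

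Running elimination (Even-Dar et al., 2006) while testing for non-stochastic behavior is due to Bubeck & Slivkins (2012) and Auer & Chiang (2016). Schlisselberg et al. (2025) observed that eliminating arms roughly in order of their gaps yields the average gap. Comparison with a clairvoyant process is used by György & Joulani (2021) and Anonymous (2026), and analysis in order of arrival by Ryabchenko et al. (2026).

**Notation.** Let $O_t=\{s:s+d_s<t\}$ and $P_t=[t-1]\setminus O_t$. Put $\sigma_t=\max_{s\le t}|P_s|$ and $\sigma_{\max}=\sigma_T$. Write $\bar d=d_{(h+1)}$, so that $\bar d\log K<h+1$.

On receiving $\ell_s(I_s)$, the learner rounds it to $X_s\sim\mathrm{Bernoulli}(\ell_s(I_s))$, as in Agrawal & Goyal (2012). With $p_s$ the distribution of $I_s$, set $\hat\ell_s(i)=X_s/p_s(i)$ if $I_s=i$, and $\hat\ell_s(i)=0$ otherwise. The *arrival order* sorts rounds by $s+d_s$ and breaks ties by $s$.

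Generate all randomness of round $s$ from an independent seed $\omega_s$. Let $\mathcal F_t=\sigma(\omega_s:s<t)$ and $\mathcal G_t=\sigma(\omega_s:s\in O_t)$. The state of our algorithm in round $t$ is $\mathcal G_t$-measurable and the delays are deterministic. This gives two facts.

- **(P1)** Given the seeds that precede $s$, in either the order of play or the arrival order, $I_s$ has law $p_s$.
- **(P2)** Given $\mathcal G_t$, the pairs $(I_s,X_s)$ for $s\in P_t$ are independent, and $I_s$ has law $p_s$.

In both cases $X_s$, given also $I_s=i$, has mean $\mathbb E[\ell_s(i)]$. All constants hidden in $O(\cdot)$ are universal.

## 2 ALGORITHM

The algorithm maintains a budget $b$ and runs in stages of two kinds, *trials* and *fallbacks*. Each stage starts afresh and uses only feedback from its own rounds.

> **Algorithm 1: Trial and Fallback**
>
> Set $b=2K$ and start a trial. For $t=1,2,\dots$:
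>
> 1. Double $b$ if $|P_t|>b$, or if the current stage is a fallback with $N\ge b^2/K$ or $W\ge b$. Set $b_t=b$.
> 2. Start a new trial if the current stage is a fallback and $b$ was just doubled, or if it is a trial and $b>n$. Otherwise, if it is a trial, run its test, and start a fallback if an alarm is raised.
> 3. Play $I_t\sim p_t$ as prescribed by the current stage, and collect the arriving feedback.

**Trials.** A trial starting in round $t_0$ sets $n=(t_0+b_{t_0})^2$ and $\Lambda=8\log n$, with active set $A=[K]$. All active arms have the same probability $q_s$ in round $s$. Let $S_t$ be the set of the trial's rounds that lie in $O_t$, and put
$$u_t=\sum_{s\in S_t}q_s,\qquad c_t(i)=\sum_{s\in S_t}X_s\mathbf 1\{I_s=i\}.$$

The *test* does nothing unless $|A|\ge2$ and $u_t>0$. In that case it computes $a(i)=\sqrt{c_t(i)/u_t}$, $a_*=\min_{i\in A}a(i)$ and $r_t=\sqrt{\Lambda/u_t}$. It removes every $i\in A$ with $a(i)-a_*>6r_t$ and stores
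$$m(i)=\Big(\frac{a(i)+a_*}2\Big)^2,\qquad\kappa(i)=\frac{256\,a(i)}{a(i)-a_*}.$$
Let $A_t$ be the resulting active set. For $i\notin A_t$ define
$$z_t(i)=\sum_{s\in S_t:\,i\notin A_s}\big(\hat\ell_s(i)-m(i)\big),\qquad w_t(i)=\max\{z_t(i),\,b_t/\Lambda\}.$$
An *alarm* is raised if any of the following holds:

- **(A1)** $\Lambda\sum_{i\notin A_t}\kappa(i)>b_t/2$;
- **(A2)** $z_t(i)<-5b_t$ for some $i\notin A_t$;
- **(A3)** $\sum_{s\in S_t}(X_s-\hat\ell_s(j))>8b_t$ for some $j\in[K]$.

Without an alarm, the trial sets $p_t(i)=\kappa(i)/w_t(i)$ for $i\notin A_t$ and divides the remaining mass equally over $A_t$. Since (A1) does not hold, $\frac1{2|A_t|}\le q_t\le\frac1{|A_t|}$.

**Fallbacks.** The budget $b$ is constant during a fallback. Set $\lambda=b/\log K$, $\gamma=b/\sqrt K$ and $f(v)=\lambda v\log v-2\gamma\sqrt v$. Let $\mathrm{Br}$ be the Bregman divergence of $\sum_if(x(i))$. The fallback starts with uniform $x$ and $N=W=0$, and plays
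$$p_t(i)\propto x(i)\mathbf 1\{x(i)\ge1/b\}.$$
It processes feedback in arrival order. When round $s$ with $I_s=i$ arrives:

1. Let $k_s$ be the increase of $N$ since round $s$ was played. Add $\min\{1,k_s/\lambda\}$ to $W$, and then add $X_s$ to $N$.
2. Set $y_s=X_s\mathbf 1\{x(i)\ge\frac1{2b}\}/\max\{p_s(i),x(i)\}$.
3. Replace $x$ by the minimizer of $y_sx'(i)+\mathrm{Br}(x',x)$ over $x'$ in the simplex.

**Theorem 1 (Main Result).** *In the stochastic setting, Algorithm 1 satisfies*
$$\mathcal R_T=O\Big(\sum_{i\ne i^\star}\frac{\mu(i)\log T}{\Delta(i)}+\sigma_{\max}\bar\Delta\Big).\tag{2}$$
*In the adversarial setting, it satisfies*
$$\mathcal R_T=O\Big(K+\sqrt{KL^\star}+\min\Big\{\Gamma(L^\star),\ \sigma_{\max}\log K+\sqrt{\sigma_{\max}L^\star\log K}\Big\}\Big).\tag{3}$$

**Theorem 2 (Lower Bound).** *Let $d_1\ge\dots\ge d_T$ and $L\in\{0,\dots,T\}$. For every algorithm, even one that knows $T$, $L$ and the delays, some loss sequence has $L^\star\le L$ and $\mathcal R_T=\Omega(K+\sqrt{KL}+\Gamma(L))$.*

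Together, the theorems determine the minimax small-loss regret for every multiset of delays in its worst order. For a constant delay $d$ and $T\ge L+d\log K$, it is
$$\Theta\big(\sqrt{(K+d\log K)L}+K+d\log K\big).$$

Neither term of (2) can be improved in general. For Bernoulli arms with $\mu(i)\le2\mu^\star\le1$, the first term has the order of the asymptotic lower bound of Lai & Robbins (1985). The second is incurred, on average over relabelings of the arms, whenever no feedback arrives in the first $\sigma_{\max}$ rounds.

## 3 ANALYSIS

We first bound the regret of each stage by its budget. We then prove (2) by showing that fallbacks with large budgets are rare, and (3) by bounding the final budget.

### 3.1 Shared Regret Bound

Since $|P_{t+1}|\le|P_t|+1$, we always have $\sigma_t\le b_t$. A budget above $T$ is never doubled, so $b_t\le2T$ and $\Lambda\le16\log(3T)\le42\log T$. Every trial after the first starts at a doubling. Hence no two trials share a budget value, and neither do two fallbacks.

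By (P1), for every arm $j$ and every set of rounds $\mathcal T$ with $\{t\in\mathcal T\}\in\mathcal F_t$,
$$\mathbb E\sum_{t\in\mathcal T}\big(\ell_t(I_t)-\ell_t(j)\big)\le\mathbb E\sum_{t\in\mathcal T}\big(X_t-\hat\ell_t(j)\big).\tag{4}$$

**Lemma 3.** *Fix an arm $j$ and a stage starting in round $t_0$.*

*(a) If it is a trial, then $\sum_{s=t_0}^t(X_s-\hat\ell_s(j))\le10b_t$ for each of its rounds $t$.*

*(b) If it is a fallback with budget $b$, then the sum of $X_s-\hat\ell_s(j)$ over its rounds has expectation at most $22b$ given $\mathcal G_{t_0}$.*

The proof is in Appendix A.1. The budgets form a geometric sequence, so (4) gives
$$\mathcal R_T\le64\,\mathbb E[b_T].\tag{5}$$

### 3.2 Stochastic Setting (Proof of equation (2))

Put $H(i)=\mu(i)/\Delta(i)\ge1$, $H=\sum_{i\ne i^\star}H(i)\ge K/2$ and $\rho_t=\langle p_t,\Delta\rangle$. A test *errs* if $|a(j)-\sqrt{\mu(j)}|>r_t$ for some arm $j$ that was active before it. A round of a trial is *clean* if no test of that trial has erred up to and including that round. The next two lemmas are proved in Appendix A.2.

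**Lemma 4.** *There is a universal constant $C_1$ with the following property. Let $t_1$ be a round of a trial with $b_{t_1}\ge K\Lambda$, and let $\bar t\in[t_1,T]$ be $\mathcal G_{t_1}$-measurable. Given $\mathcal G_{t_1}$, the expected sum of $\rho_t$ over the clean rounds of this trial in $[t_1,\bar t]$ is at most*
$$V=C_1\big(H(\Lambda+\log\bar t)+\bar\Delta\sigma_{\bar t}\big).$$

Set $B=\max\{42\cdot2560,\,88C_1\}\,H\log T$. Then $B\ge2560H\Lambda\ge K\Lambda$ in every trial.

**Lemma 5.** *Consider a trial with $n\ge B$ and condition on $\mathcal G_{t_0}$.*

*(a) The expected sum of $\rho_t$ over its unclean rounds is $O(1/n)$.*

*(b) The probability that it raises an alarm at a budget $b\ge B$, while the sum of $\rho_t$ over all its rounds is at most $b$, is $O(1/n^2)$.*

Let $G$ be the sum of $\rho_t$ over all trial rounds. Let $Z$ be the sum of the fallback budgets that are at least $B$. Alarms occur only at budgets $b\le n$. Also, $\sum 1/n=O(1)$ over all trials, because $n\ge t_0^2$. Lemmas 3(b) and 5(b) therefore give
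$$\mathcal R_T\le\mathbb E[G]+44B+22\,\mathbb E[Z],\qquad\mathbb E[Z]\le\mathbb E[G]+O(1).\tag{6}$$

To bound $G$, put $B'=H\log T/\bar\Delta$. In each trial, take the rounds with $b_t\ge B$ and cut them before every doubling to a value above $B'$. Call the pieces *segments*. The *deadline* $\bar t\le T$ of a segment is the last round it would contain if no alarm were raised.

Within a trial only the delays change the budget, so the deadline is determined when the segment begins. Lemma 4 thus assigns each segment a bound $V\le C_1(43H\log T+\bar\Delta\sigma_{\bar t})$. Using Lemma 3(a) for budgets below $B$ and Lemma 5(a) for unclean rounds, we get
$$\mathbb E[G]\le20B+O(1)+\mathbb E\sum_{\rm segments}V.\tag{7}$$
We bound the last sum pathwise.

*Segments that reach their deadline.* At most one has $\bar t=T$. Each of the others is followed by a doubling caused by $|P_{\bar t+1}|>b_{\bar t}$. Hence $\sigma_{\bar t}\le b_{\bar t}<\sigma_{\max}$, and these values $b_{\bar t}$ sum to at most $2\sigma_{\max}$. There are two cases.

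- If the new budget exceeds $B'$, then $V\le87C_1\bar\Delta b_{\bar t}$.
- Otherwise it exceeds $n$, and $V\le C_1(9H\log(\bar t+n)+\bar\Delta b_{\bar t})$. Every later trial has $n'\ge(\bar t+n)^2$. So $\log(\bar t+n)$ at least doubles from one such segment to the next, and it never exceeds $\log(3T)$.

These segments contribute $O(H\log T+\bar\Delta\sigma_{\max})$ in total.

*Segments cut short by an alarm.* Each starts a fallback with its own budget $b\ge B$.

- If $\sigma_{\bar t}\le B'$, then $V\le44C_1H\log T\le b/2$.
- Otherwise the budget at the deadline would have exceeded $B'$. By the cutting rule it would then have been constant on the segment, so $\sigma_{\bar t}\le b$. Thus $V\le44C_1\bar\Delta\min\{b,\sigma_{\max}\}$. This is at most $b/2$ if $b\ge88C_1\sigma_{\max}$, and the smaller budgets contribute $O(\bar\Delta\sigma_{\max})$ in total.

Altogether, $\sum V\le Z/2+O(H\log T+\bar\Delta\sigma_{\max})$. By (6) and (7),
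$$\mathbb E[G]\le\tfrac12\mathbb E[G]+O(H\log T+\bar\Delta\sigma_{\max}).$$
Rearranging and substituting into (6) proves (2). ∎

### 3.3 Adversarial Setting (Proof of equation (3))

**Lemma 6.** *With $N_T=\sum_{t\le T}X_t$, every run satisfies*
$$b_T=O\Big(K+\sqrt{KN_T}+\min\big\{\Gamma(N_T),\ \sigma_{\max}+\sqrt{\sigma_{\max}N_T\log K}\big\}\Big).$$

The proof is in Appendix A.3. Write $R=\mathcal R_T$ and assume $R>0$. We have $\mathbb E[N_T]=L^\star+R$. The function $\mathcal D$ is concave with slope at most $\bar d$. Hence $\Gamma$ is concave and $\Gamma(L^\star+R)\le\Gamma(L^\star)+\sqrt{(h+1)R}$. By (5) and Jensen's inequality, both of the following hold:
$$R=O\big(K+\sqrt{KL^\star}+\Gamma(L^\star)+\sqrt{(K+h)R}\big),$$
$$R=O\big(K+\sigma_{\max}+\sqrt{(K+\sigma_{\max}\log K)(L^\star+R)}\big).$$
Solving each inequality for $R$ proves (3). ∎

We also verify the claim $\Gamma(L)=O(\Gamma_{\rm skip})$ from Table 1. Fix $\mathcal S$ and let $D'=\sum_{t\notin\mathcal S}d_t$. If $h>2|\mathcal S|$, then $D'\ge h^2/(2\log K)$. So in all cases $h\le2|\mathcal S|+\sqrt{2D'\log K}$. The claim now follows from $\mathcal D(L)\log K\le D'\log K+|\mathcal S|(h+1)$.

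## 4 LOWER BOUND (Proof of Theorem 2)

Let $R^\star$ be the worst regret of the algorithm over sequences with $L^\star\le L$.

First give one uniformly random arm loss $0$ and all others loss $1$. With probability at least $1/2$ that arm is not played in the first $\lfloor K/2\rfloor$ rounds, so $R^\star\ge K/6$.

Next, Auer et al. (2002, Theorem 5.1) show that every algorithm has regret at least $\frac1{20}\min\{\sqrt{KL},L\}$ on some sequence of length $L$, even with immediate feedback. Pad that sequence with zeros. Together with $R^\star\ge K/6$, this gives $R^\star=\Omega(\sqrt{KL})$.

For the delay term we combine blocking (Weinberger & Ordentlich, 2002; Masoudian et al., 2022) with a binary labeling of the arms (Ben-David et al., 2009). Let $k=\lfloor\log_2K\rfloor\ge\frac12\log K$. Label the arms by strings in $\{0,1\}^k$, using every string. A *block* is an interval of rounds whose length is at most one plus the delay of its last round. Since the delays are nonincreasing, no feedback from a block can be used within it.

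Take disjoint blocks, and give each a bit position and an independent fair coin. Throughout a block, an arm loses $1$ if its bit at that position differs from the coin. All other losses are zero. The learner loses $1/2$ per block round in expectation, while the best arm optimizes each bit separately. Let $Q_v$ be the sum of the squared lengths of the blocks at position $v$. By Khintchine's inequality, the expected regret is at least $\sum_{v=1}^k\sqrt{Q_v/8}$.

With at most one block per position, $L^\star=0$. The first $h$ delays are at least $h/\log K$, so $k$ blocks can cover at least $h/2$ rounds. Hence $R^\star=\Omega(h)$.

Finally, use only the rounds $h+1,\dots,\min\{h+L,T\}$, so that $L^\star\le L$. Working backwards from the last round, cut them into blocks of the largest permitted length, and discard an incomplete block at the start. Each length is at most $\bar d+1$. The squared length of a block is at least the total delay in the block after it. So the squared lengths sum to at least $\mathcal D(L)-2(\bar d+1)^2$.

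Assign each block in turn to the position with the smallest current $Q_v$. Then every $Q_v\ge\mathcal D(L)/k-3(\bar d+1)^2$, and
$$\sqrt8\,R^\star\ge\sqrt{k\mathcal D(L)}-\sqrt3\,k(\bar d+1).$$
Since $k(\bar d+1)=O(h+K)=O(R^\star)$, we obtain $R^\star=\Omega(\sqrt{\mathcal D(L)\log K})$. ∎

## 5 CONCLUSION AND FUTURE WORK

We showed that one algorithm, given only $K$, attains the minimax small-loss regret under delay together with a small-loss stochastic bound with the optimal delay term. The result is theoretical. Its constants are large, and we have not evaluated it experimentally.

It is open whether a single FTRL instance can achieve the same guarantees. It would also be interesting to allow several optimal arms, and to characterize the small-loss regret for delays in every order.

## A DEFERRED PROOFS AND TECHNICAL RESULTS

### A.1 Shared regret bound

**Proof of Lemma 3.** For (a), the rounds in $S_t$ contribute at most $8b_t$, because (A3) does not hold. There are at most $b_t+1$ other terms, each at most $1$.

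For (b), call a round *processed* if it belongs to the fallback and its feedback arrives by the end of the fallback's last round. At most $b+1$ rounds are unprocessed. At most $b+1$ arrive in the last round, and $b\ge2K$. So the final counters satisfy $N\le2b^2/K$ and $W\le2b+1$.

Let $x_s$ be the iterate just before $s$ is processed. Summing over processed rounds, put
$$M=\sum_sx_s(I_s)y_s\le N,\qquad M_j=\sum_{s:I_s=j}y_s\le\sum_s\hat\ell_s(j).$$
It suffices to show that $M-M_j\le11b$ and $\mathbb E[N-M]\le9b$.

*Step 1: $M-M_j\le11b$.* We may assume $M_j<N$. Consider an update from $x$ to $x'$ on arm $i$ with $y>0$. The KKT conditions give
$$f'(x'(k))=f'(x(k))+\nu-y\mathbf 1\{k=i\},\qquad f'(v)=\lambda(1+\log v)-\gamma/\sqrt v.\tag{8}$$
Both vectors sum to one, so $0\le\nu\le y$ and only coordinate $i$ decreases. The three-point identity and $y\le1/x(i)$ give
$$y\big(x(i)-\mathbf 1\{i=j\}\big)\le\mathrm{Br}(e_j,x)-\mathrm{Br}(e_j,x')+\log\frac{x(i)}{x'(i)}.$$

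For $k\ne i$, (8) implies $\gamma(x(k)^{-1/2}-x'(k)^{-1/2})\le\nu$. Hence
$$\log\frac{x'(k)}{x(k)}\le2\Big(\sqrt{x'(k)/x(k)}-1\Big)\le\frac{2\nu\sqrt{x'(k)}}\gamma.$$
Let $\Psi(x)=\sum_k\log\frac1{Kx(k)}$. Since $\sum_k\sqrt{x'(k)}\le\sqrt K$,
$$\log\frac{x(i)}{x'(i)}\le\Psi(x')-\Psi(x)+\frac{2K}b\nu.$$
Initially $\Psi=0$ and $\mathrm{Br}(e_j,x)\le\lambda\log K+2\gamma\sqrt K=3b$. Summing over the updates yields
$$M-M_j\le3b+\Psi(x_{\rm end})+\frac{2K}b\sum\nu.$$

Summing (8) for $k=j$ gives $\sum\nu\le M_j+f'(1)-f'(1/K)\le N+2b$. So the last term is at most $6b$.

A coordinate decreases only when $x(i)\ge1/(2b)$, and $y\le1/p_s(i)\le b$. By (8), every coordinate therefore always satisfies $x(k)^{-1/2}\le\sqrt{2b}+\sqrt K$. Thus $\Psi(x_{\rm end})\le2K\log(1+\sqrt{2b/K})\le2b$, which completes Step 1.

*Step 2: $\mathbb E[N-M]\le9b$.* The seeds that precede $s$ in arrival order determine $x_s$ and whether $s$ is processed. Write $\bar\ell_s=\mathbb E[\ell_s]$. By (P1), the conditional mean of $X_s-x_s(I_s)y_s$ is
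$$\sum_i\bar\ell_s(i)\Big(p_s(i)-\mathbf 1\{x_s(i)\ge\tfrac1{2b}\}\min\{p_s(i),x_s(i)\}\Big)\le2\sum_i\bar\ell_s(i)\big(p_s(i)-x_s(i)\big)_+.$$
The inequality holds because $p_s(i)$ is either $0$ or at least $1/b$.

Let $x^0$ be the iterate when $s$ was played. Clipping removes mass at most $K/b$, so $p_s(i)-x^0(i)\le\frac Kbp_s(i)$. By (8), one update moves mass at most $x(i)\log\frac{x(i)}{x'(i)}\le x(i)y/\lambda\le1/\lambda$. Hence $\sum_i(x^0(i)-x_s(i))_+\le\min\{1,k_s/\lambda\}$. Summing over $s$,
$$\mathbb E[N-M]\le\frac{2K}b\mathbb E[N]+2\,\mathbb E[W]\le9b.\qquad∎$$

### A.2 Stochastic setting

#### A.2.1 Tests and removed arms

Put $\delta(i)=\sqrt{\mu(i)}-\sqrt{\mu^\star}$. Then $\Delta(i)=F(\delta(i))$ for $F(v)=v(v+2\sqrt{\mu^\star})$, and $2F(v)\le F(2v)\le4F(v)$. For $i\ne i^\star$,
$$H(i)\le\sqrt{\mu(i)}/\delta(i)\le2H(i),\qquad\Delta(i)/\delta(i)^2\le4H(i).\tag{9}$$

**Lemma 7.** *As long as no test has erred, $i^\star$ is active. An arm retained by the test in round $t$ has $\delta(i)\le8r_t$. An arm removed by it has $\delta(i)>4r_t$ and*
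$$\mu^\star+\tfrac1{16}\Delta(i)\le m(i)\le\mu(i)-\tfrac14\Delta(i),\qquad128H(i)\le\kappa(i)\le1280H(i).$$

*Proof.* While $i^\star$ is active, $|a_*-\sqrt{\mu^\star}|\le r_t$, so $|a(i)-a_*-\delta(i)|\le2r_t$. This proves the claims about $\delta(i)$ and shows that $i^\star$ is retained.

For a removed arm, $\sqrt{m(i)}$ lies between $\sqrt{\mu^\star}+\delta(i)/4$ and $\sqrt{\mu(i)}-\delta(i)/4$, which gives the bounds on $m(i)$. Moreover $a(i)/\sqrt{\mu(i)}\in[\frac34,\frac54]$ and $(a(i)-a_*)/\delta(i)\in[\frac12,\frac32]$. The bounds on $\kappa(i)$ follow from (9). ∎

Fix an arm $i$ removed before any test has erred, and drop it from the notation. Put $g=\mu(i)-m(i)\in[\Delta(i)/4,\Delta(i)]$ and $\xi_s=\hat\ell_s(i)-m(i)$. Let $Y_t$ be the sum of $\xi_s$ over all rounds $s<t$ since the removal, observed or not. It is the clairvoyant version of $z_t$.

We have $\xi_s\ge-1$. By (P2) and Markov's inequality,
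$$Y_t\ge z_t-b_t,\qquad\mathbb P(Y_t\le z_t+2b_t\mid\mathcal G_t)\ge\tfrac12.\tag{10}$$

In a clean round, $\mathbb E[\xi_t\mid\mathcal F_t]=g$ and $\mathbb E[\xi_t^2\mid\mathcal F_t]\le\mu(i)w_t/\kappa\le gw_t/32$. For convex $\phi$ with locally Lipschitz derivative, Taylor's theorem gives
$$\mathbb E[\phi(Y_{t+1})\mid\mathcal F_t]-\phi(Y_t)\le g\phi'(Y_t)+\frac{gw_t}{64}\sup_{y\ge Y_t-1}\phi''(y).\tag{11}$$

For $\theta\ge1$, let $\phi_\theta(y)=\theta/y$ if $y\ge\theta$, and $\phi_\theta(y)=2-y/\theta$ otherwise. With $v_t=\max\{Y_t,\theta\}$, the supremum in (11) is at most $16\theta/v_t^3$. Hence
$$\mathbb E[\phi_\theta(Y_{t+1})\mid\mathcal F_t]-\phi_\theta(Y_t)\le-\frac{g\theta}{2v_t^2}+\frac g{4\theta^2}(w_t-2v_t)_+.\tag{12}$$
By (10), the last term vanishes when $\theta\ge b_t$.

**Lemma 8 (Occupation time).** *Let $t_2$ be a clean round with $i\notin A_{t_2}$, and put $b_0=b_{t_2}$. For $\beta\ge b_0$, let $\mathcal T_\beta$ consist of the clean rounds $t\ge t_2$ of the trial with $b_t\le\beta$. If $\theta\ge\max\{b_0,\beta/\Lambda,\beta g^{1/5}\}$, then*
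$$\mathbb E\big[\#\{t\in\mathcal T_\beta:z_t\le\theta\}\mid\mathcal G_{t_2}\big]=O(\theta/g).$$

*Proof.* All expectations are conditional on $\mathcal G_{t_2}$. The set $\mathcal T_\beta$ is an interval, and $\{t\in\mathcal T_\beta\}\in\mathcal G_t$. Since (A2) does not hold in round $t_2$, we have $Y_{t_2}\ge-6b_0$ and $\phi_\theta(Y_{t_2})\le8$.

*Case 1: $\theta\ge\beta$.* The right side of (12) is nonpositive, and it is at most $-g/(18\theta)$ when $Y_t\le3\theta$. Sum from any $(\mathcal G_t)$-stopping time $\tau\ge t_2$ and apply (10). This gives
$$\mathbb E\,\#\{t\in\mathcal T_\beta:t\ge\tau,\ z_t\le\theta\}\le\frac{36\theta}g\,\mathbb E\big[\phi_\theta(Y_\tau)\mathbf 1\{\tau\in\mathcal T_\beta\}\big].\tag{13}$$
For $\tau=t_2$ the bound is $288\theta/g$.

*Case 2: $\theta<\beta$.* Let $\tau$ be the first round of $\mathcal T_\beta$ with $z_t>2\beta^2/\theta$, or $\infty$ if there is none. If $\tau$ is finite, then $Y_\tau\ge\beta^2/\theta$ and $\phi_\beta(Y_\tau)\le\theta/\beta$. By (13) at level $\beta$, the rounds from $\tau$ on contribute at most $36\theta/g$.

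For $t<\tau$ in $\mathcal T_\beta$, write $Y_t-z_t=Q_t+Q_t'$. Here $Q_t$ collects the pending rounds $s\ge t_2$, and $Q'_t$ the at most $b_0$ earlier ones. Then $Q_t'\ge-\theta$ and $\mathbb E[(Q_t')_+\mid\mathcal G_t]\le\theta$. Each term of $Q_t$ has $w_s\le2\beta^2/\theta$. By (P2) and $g\le(\theta/\beta)^5$,
$$\mathbb E\big[|Q_t|\mid\mathcal G_t\big]\le\beta g+\sqrt{\frac{g\beta^3}{16\theta}}\le\frac{2\theta^2}\beta.$$

If $z_t>2\beta$, then $w_t=z_t\le2Y_t$. Otherwise $w_t\le2v_t+|Q_t|$, since $b_t/\Lambda\le\theta$. By Case 1, the expected number of rounds with $z_t\le2\beta$ is at most $576\beta/g$. Summing (12) up to $\tau$ therefore gives
$$\frac g{98\theta}\,\mathbb E\,\#\{t\in\mathcal T_\beta:t<\tau,\ Y_t\le7\theta\}\le8+\frac g{4\theta^2}\cdot\frac{2\theta^2}\beta\cdot\frac{576\beta}g=296.$$

Finally, $\mathbb E[(Y_t-z_t)_+\mid\mathcal G_t]\le3\theta$ in these rounds. So $z_t\le\theta$ implies $Y_t\le7\theta$ with conditional probability at least $1/2$, and the lemma follows. ∎

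#### A.2.2 Proof of Lemma 4

Write $\sigma=\sigma_{\bar t}$, and consider only clean rounds of the trial up to $\bar t$.

*Active arms.* If $i\ne i^\star$ is active in round $t$, then $u_t\le64\Lambda/\delta(i)^2$ by Lemma 7. At most $\sigma+1$ of the trial's rounds up to $t$ lie outside $S_t$.

Suppose first that $\Delta(i)>8\bar\Delta$. While $i$ is active, every removed arm $j$ has $\delta(j)>\delta(i)/2$, because $r_t$ is nonincreasing. Hence $\Delta(j)>2\bar\Delta$. Fewer than $K/2$ arms have such gaps, so $q_t\le2/K$. Looking at the last round in which $i$ is active and using (9), its cost while active is at most
$$256\Lambda H(i)+2(\sigma+1)\Delta(i)/K.$$

Group the other suboptimal arms by $\Delta(i)\in(2^{2-k}\bar\Delta,2^{3-k}\bar\Delta]$ for $k\ge0$. Within a group the values $\delta(i)$ differ by a factor of at most $2$. Let $t$ be the last round in which a member is active. Then $u_t\le256\Lambda/\delta(i)^2$ for every member $i$. So the rounds in $S_t$ cost at most $1024\Lambda H(i)$ per member. The other rounds cost at most $(\sigma+1)2^{3-k}\bar\Delta$ for the whole group.

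In total, active arms cost $O(H\Lambda+\sigma\bar\Delta)$.

*Removed arms.* Fix $i$, and let $t_2\ge t_1$ be the first round under consideration with $i\notin A_{t_2}$. Put $b_0=b_{t_2}\ge K\Lambda$ and $\bar b=\max\{b_0,2\sigma\}$. The budget is at most $\bar b$ in all these rounds. The cost of arm $i$ is $\kappa\Delta(i)\sum_t1/w_t$, and rounds with $w_t>\bar t$ add at most $1$ to this sum.

For $0\le k\le\lceil\log_2\bar t\rceil$, put $\theta_k=2^kb_0/\Lambda$ and $\beta_k=\min\{2^kb_0,\bar b\}$. Every remaining round has $w_t\in(\theta_k/2,\theta_k]$ for some $k$, and then $z_t\le\theta_k$ and $b_t\le\beta_k$. Apply Lemma 8 with $\beta=\beta_k$ and $\theta=\max\{\theta_k,b_0,\beta_kg^{1/5}\}$:
$$\mathbb E\sum_t\frac1{w_t}\le1+O\Big(\frac1g\sum_k\frac{\theta_k+b_0+\beta_kg^{1/5}}{\theta_k}\Big)=O\Big(\frac{\log\bar t+\Lambda+\Lambda g^{1/5}\log(\bar b/b_0)}g\Big).$$
Moreover,
$$\log\frac{\bar b}{b_0}\le\log\Big(1+\frac{2\sigma}{K\Lambda}\Big)\le2\log\frac1g+\frac{2g^2\sigma}{K\Lambda}.$$
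We have $g^{1/5}\log(1/g)=O(1)$, $\kappa\Delta(i)/g=O(H(i))$ and $H(i)g^2\le\Delta(i)$. So the expected cost of arm $i$ is
$$O\big(H(i)(\Lambda+\log\bar t)+\sigma\Delta(i)/K\big).$$
Summing over $i$ completes the proof. ∎

#### A.2.3 Proof of Lemma 5

Note that $K,H\le n$ and $e^{-\Lambda}=n^{-8}$. We repeatedly use Ville's inequality: a nonnegative supermartingale started at $z$ reaches $z'$ with probability at most $z/z'$.

*Step 1: tests rarely err.* Suppose the first error occurs in round $t$. Then round $t-1$ is clean and $|A_{t-1}|\ge2$. For $j\in A_{t-1}$, choose a suboptimal $i\in A_{t-1}$ with $\mu(i)\ge\mu(j)$. By Lemma 7 and (9),
$$\sqrt{c_{t-1}(j)}\le\sqrt{\mu(i)u_{t-1}}+\sqrt\Lambda\le17H\sqrt\Lambda.$$
At most $n+1$ of the trial's rounds before $t$ lie outside $S_{t-1}$. Hence
$$\#\{s\in[t_0,t):I_s=j,\ X_s=1\}\le300\Lambda n^2.\tag{14}$$

Fix $j$ and go through the trial's rounds with $j\in A_s$ in arrival order. Let $c$ and $U$ be the running sums of $X_s\mathbf 1\{I_s=j\}$ and $\mu(j)q_s$. By (P1), $\exp(\alpha c-(e^\alpha-1)U)$ is a supermartingale for every real $\alpha$.

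Fix an integer $k\ge1$ and suppose that $c=k$ and $|\sqrt k-\sqrt U|>\sqrt\Lambda$. Put $U_\pm=(\sqrt k\pm\sqrt\Lambda)^2$, with the sign of $U-k$, and $\alpha=\log(k/U_\pm)$. Then
$$\alpha c-(e^\alpha-1)U\ge k\log\frac k{U_\pm}-k+U_\pm\ge\big(\sqrt k-\sqrt{U_\pm}\big)^2=\Lambda.$$
So this ever happens with probability at most $2e^{-\Lambda}$. For $k=0$, use the supermartingale $\mathbf 1\{c=0\}e^U$. A union bound over $j$ and $k\le300\Lambda n^2$ shows that some test errs with probability $O(\Lambda n^{-5})$.

*Step 2: proof of (a).* In clean rounds $p_s(i^\star)\ge1/(2K)$. By Lemma 3(a) and (14), the sum of $X_s-\hat\ell_s(i^\star)$ over unclean rounds is at most $10n+600K\Lambda n^2$. The sum is empty if no test errs. By (4), the expected regret in these rounds is $O(\Lambda^2n^{-2})=O(1/n)$.

For (b), Step 1 lets us consider only alarms at a budget $b\ge B$ that are raised before any test has erred. Then (A1) cannot hold, because $\Lambda\sum_i\kappa(i)\le1280H\Lambda\le b/2$.

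*Step 3: alarm (A2).* Fix an arm and a budget value $\beta\in[B,n]$. Define
$$\psi(y)=\phi_\beta(y)+\frac{e^{\chi(y)}-1-\chi(y)}\Lambda,\qquad\chi(y)=\frac\Lambda\beta(-2\beta-y)_+.$$
We claim that $\psi(Y_t)$ is a supermartingale from the removal of the arm, for as long as the rounds are clean and $b_t\le\beta$.

- If $Y_t>-\beta$, then $\psi=\phi_\beta$ on $[Y_t-1,\infty)$, and (12) applies.
- If $Y_t\le-\beta$, then $z_t\le0$ and $w_t\le\beta/\Lambda$. Also $\psi'(Y_t)=-e^{\chi(Y_t)}/\beta$. Since $\beta\ge\Lambda$, the supremum in (11) is at most $e\Lambda e^{\chi(Y_t)}/\beta^2$. So the right side of (11) is negative.

Now $\psi(0)=2$ and $\psi(-3\beta)\ge e^\Lambda/\Lambda$. The stopped process $Y$ thus falls to $-3\beta$ or below with probability at most $2\Lambda e^{-\Lambda}$. By (10), an alarm (A2) for this arm in round $t$ at budget $\beta$ implies $Y_t\le-3\beta$ with conditional probability at least $1/2$. A trial raises at most one alarm, so such an alarm has probability at most $4\Lambda e^{-\Lambda}$. The union over arms and budgets has probability $O(\Lambda n^{-6})$.

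*Step 4: alarm (A3).* Fix $j$. In a clean round $s$, put $\zeta_s=X_s-\hat\ell_s(j)$ if $j\in A_s$, and $\zeta_s=X_s-m(j)$ otherwise. Then $\zeta_s\le1$. We claim that, conditionally on the preceding seeds in arrival order,
$$\mathbb E[\zeta_s]\le\rho_s-\tfrac1{16}\Delta(j),\qquad\mathbb E[\zeta_s^2]\le64H\big(\rho_s+\tfrac1{16}\Delta(j)\big).\tag{15}$$

The first bound follows from Lemma 7. If $j\notin A_s$, then $\mathbb E[\zeta_s^2]\le\rho_s+2\mu(j)\le\rho_s+2H\Delta(j)$. If $j\in A_s$, then
$$\mathbb E[\zeta_s^2]=\sum_{k\ne j}p_s(k)\mu(k)+\mu(j)\frac{(1-q_s)^2}{q_s},$$
and we distinguish two cases.

- If $|A_s|=1$, then $j=i^\star$ and $q_s\ge1/2$. The expression is at most $2\sum_{k\ne i^\star}p_s(k)\mu(k)\le2H\rho_s$.
- If $|A_s|\ge2$, Cauchy–Schwarz gives $H\rho_s\ge q_s(|A_s|-1)^2\mu^\star\ge\mu^\star/(16q_s)$. The expression is at most $\rho_s+2\mu^\star/q_s+2K\Delta(j)\le33H\rho_s+4H\Delta(j)$.

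This proves (15). Take $\alpha=1/(64H)$ and use $e^x\le1+x+x^2$ for $x\le1$. Then $\exp(\alpha\sum_s(\zeta_s-2\rho_s))$, summed over clean rounds in arrival order, is a supermartingale. Except with probability $Ke^{-\Lambda}$, all its partial sums therefore satisfy $\sum\zeta_s\le2\sum\rho_s+64H\Lambda$, for every $j$.

On this event, suppose that the trial's total of $\rho_s$ is at most $b$ and that (A2) does not hold. With $z_t(j)=0$ for active arms,
$$\sum_{s\in S_t}\big(X_s-\hat\ell_s(j)\big)=\sum_{s\in S_t}\zeta_s-z_t(j)\le2b+64H\Lambda+5b\le8b.$$
So (A3) does not hold either. The exceptional probabilities in Steps 1, 3 and 4 sum to $O(1/n^2)$, which proves (b). ∎

### A.3 Adversarial setting

**Proof of Lemma 6.** If the budget is never doubled, then $b_T=2K$. Otherwise let $b=b_T/2$ and consider the cause of the last doubling.

If $|P_t|>b$, then $b<\sigma_{\max}\le h+\bar d=O(h+1)$. If $N\ge b^2/K$, then $b\le\sqrt{KN_T}$. It remains to treat $W\ge b$, where $1\le N\le N_T$.

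Call $(s,s')$ a *pair* if $s'$ is counted in $k_s$. Then $X_{s'}=1$, $s'\ne s$, and
$$s\le s'+d_{s'}\le s+d_s.\tag{16}$$
There are $N$ possible rounds $s'$, and each lies in at most $\sigma_{\max}$ pairs. Hence $b\le W\le\sigma_{\max}N/\lambda$, which gives $b\le\sqrt{\sigma_{\max}N_T\log K}$.

For the other bound, call the $h$ rounds with the largest delays *long*, the next $N$ *medium*, and the rest *short*. Long rounds add at most $h$ to $W$. By (16), a fixed $s'$ is paired with at most $x+1$ rounds of delay at most $x$. We count the pairs in which $s$ is not long.

- Short rounds have delay at most $\mathcal D(N)/N$. So at most $\mathcal D(N)+N$ pairs have $s$ short.
- If $s$ is medium and $s'>s$, then $s'\in(s,s+d_s]$. This gives at most $\mathcal D(N)$ pairs.
- If $s$ is medium and $s'<s$ is not long, then $s\in(s',s'+d_{s'}]$. At most $N$ rounds $s'$ occur, so this gives at most $\mathcal D(N)$ pairs.
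- If $s$ is medium and $s'$ is long, there are at most $\min\{h,N\}(\bar d+1)\le h\bar d+N$ pairs.

Therefore
$$b\le W\le h+\frac{\log K}b\big(3\mathcal D(N)+2N+h\bar d\big).$$
Since $\bar d\log K<h+1$, solving for $b$ gives $b=O(\Gamma(N_T)+\sqrt{KN_T})$. ∎
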